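# On the critical exponent in the Breuer–Major theorem on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Breuer–Major theorem; functional time series; Hermite rank; autocovariance operators; Lévy area

**Abstract.** Given a map $G$ between Hilbert spaces, we ask for which $s>0$ the summability of the $s$th powers of the trace norms of the autocovariance operators of a Gaussian sequence $\{X_k\}$ forces a central limit theorem for $\{G[X_k]\}$. In finite dimensions the threshold is the Hermite rank. In infinite dimensions we identify it with a real number, the *prediction rank*, for every $G$ with a finite chaos expansion, under a logarithmic moment condition on the marginal eigenvalues. For $s=1$ we give a necessary and sufficient condition, which extends to all square-integrable maps when distant observations are not perfectly correlated. For Brownian curves, a row of the sample covariance kernel and the Lévy area both have Hermite rank two, but their thresholds are $3/2$ and $1$.

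## 1. Introduction

Fix real separable Hilbert spaces $\mathcal H_1,\mathcal H_2$ with $\dim\mathcal H_1=\infty$. Let $Q$ be an injective covariance operator on $\mathcal H_1$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $e_j$, scaled so that $\operatorname{Tr}Q=1$. Let $X\sim\mathcal N(0,Q)$, and let $G:\mathcal H_1\to\mathcal H_2$ be measurable, with $\mathrm E\,G[X]=0$ and $0<\|G\|^2\doteq\mathrm E\|G[X]\|^2<\infty$. By a *sequence* we mean a centered stationary Gaussian sequence $\{X_k\}_{k\in\mathbb Z}$ with marginal law $\mathcal N(0,Q)$. The central limit theorem (CLT) of interest is

$$S_n[G]\doteq\frac1{\sqrt n}\sum_{k=1}^nG[X_k]\xrightarrow{d}\mathcal N(0,\mathcal T),\qquad \operatorname{Cov}(S_n[G])\to\mathcal T\ \text{ in trace norm}.\tag{1}$$

Thus $\mathcal T$ is the Cesàro sum of the operators $\Gamma_G(v)\doteq\mathrm E[G[X_v]\otimes G[X_0]]$.

Write the autocovariance operators as $\Gamma(v)=\mathrm E[X_v\otimes X_0]=Q^{1/2}R(v)Q^{1/2}$, where the autocorrelation operators $R(v)=R(-v)^*$ are contractions. With $\mathcal S_1$ the trace class, set
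$$\delta_v\doteq\|\Gamma(v)\|_{\mathcal S_1}\le1,\qquad\mathcal C_s\doteq\Big\{\text{sequences with }\sum\nolimits_{v}\delta_v^s<\infty\Big\}.$$
Let $J_pG$ be the component of $G$ in the $p$th Wiener chaos. The Hermite rank $q=\operatorname{rank}(G)$ is the least $p$ with $J_pG\ne0$. We call $G$ a *polynomial* of degree at most $d$ if $J_pG=0$ for $p>d$. Continuity is not required, so products of point evaluations and iterated stochastic integrals are included.

In finite dimensions, (1) holds throughout $\mathcal C_q$, by the theorems of Breuer and Major [3] and Arcones [1]. Düker and Zoubouloglou [5, Theorem 3.1] extend this to Hilbert spaces under a factorization condition on the chaos kernels of $G$, and show in [5, Example 3.1] that some condition on $G$ is needed. In [6] they verify their condition for several statistics. The non-central regime is studied in [4], for models in which all $\Gamma(v)$ share an eigenbasis.

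These results leave open what happens to a map that violates the factorization condition. It may still satisfy (1) throughout a smaller class $\mathcal C_s$, and one would like to read the admissible $s$ from $G$. The following quantity does this.

**Definition 1.1.** For $s>0$, let $\|G\|_{(s)}\in[0,\infty]$ be the least constant such that

$$\|\mathrm E(G[X]\mid Y)\|_{L^2}\le\|G\|_{(s)}\,\|\mathrm E(X\mid Y)\|_{L^2}^{\,s}\tag{2}$$

for every family $Y$ of random variables jointly Gaussian with $X$. The *prediction rank* of $G$ is $\kappa(G)\doteq\sup\{s>0:\|G\|_{(s)}<\infty\}$, with $\sup\emptyset=0$.

One of our results uses the following assumption. It holds, for instance, if $\lambda_j=O(j^{-1-\varepsilon})$ for some $\varepsilon>0$.

**Assumption L.** *For every $a>0$, $\sum_j\lambda_j|\log\lambda_j|^a<\infty$.*

Our main result, Theorem 4.3, is the following.

*Let $G$ be a polynomial and let Assumption L hold. If $s<\kappa(G)$, then (1) holds for every sequence in $\mathcal C_s$. If $s>\kappa(G)$, then $\{S_n[G]\}$ is not even tight for some sequence in $\mathcal C_s$.*

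Two further results hold for every $Q$. First, if $\delta_v=O(|v|^{-\alpha})$, the worst-case growth exponent of the variance of the partial sums of a polynomial is $\max\{1,2-\alpha\kappa(G)\}$ (Theorem 4.4). This is the classical formula with $\kappa(G)$ in place of $q$. Second, a polynomial satisfies (1) throughout $\mathcal C_1$ if and only if $\|G\|_{(1)}<\infty$, and a version of this equivalence holds for all square-integrable maps (Theorem 5.2). Sections 6–8 treat sample covariance kernels, Lévy areas and regression scores.

The usual route to a Breuer–Major theorem bounds $\Gamma_G(v)$ by a power of $\delta_v$, one lag at a time, as in [1, Lemma 1]. This cannot give our result: in Section 6, such a bound has exponent at most $1$, while $\kappa(G)=3/2$. Our proofs use the positive definiteness of the whole family $\{R(v)\}$.

We do not decide the boundary case $s=\kappa(G)\neq1$ when $\|G\|_{(s)}<\infty$. There, Theorem 4.4 bounds the variance only up to a logarithmic factor. For $q\ge2$, our results therefore complement [5, Theorem 3.1] and do not contain it.

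## 2. The prediction rank

Let $W_h[X]=\sum_j\lambda_j^{-1/2}\langle X,e_j\rangle\langle h,e_j\rangle$ be the white-noise map. A jointly Gaussian pair $(X,X')$ with marginals $\mathcal N(0,Q)$ has *correlation* $R$ if $\mathrm E\,W_h[X]W_g[X']=\langle Rh,g\rangle$ for all $h,g$. Every contraction $R$ occurs, and $(X_0,X_v)$ has correlation $R(v)$.

Let $c_p\in\mathcal H_1^{\otimes p}\otimes\mathcal H_2$ be the symmetric kernel of $J_pG$, normalized by $\|c_p\|=\|J_pG\|$. Operators on $\mathcal H_1^{\otimes p}$ act on $c_p$ through its first $p$ factors. For a pair with correlation $R$ and a bounded operator $O$ on $\mathcal H_2$, the Wiener–Itô isometry gives

$$\mathrm E\langle OG[X],G[X']\rangle=\sum_{p\ge1}\langle(R^{\otimes p}\otimes O)c_p,c_p\rangle.\tag{3}$$

For $A\ge0$ put $\tau(A)\doteq\operatorname{Tr}(QA)$, and for $0\le A\le I$ put
$$\Phi_G(A)\doteq\sum_{p\ge1}\langle A^{\otimes p}c_p,c_p\rangle .$$
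Tensor products preserve the order of nonnegative operators, so $\Phi_G$ is increasing.

Let $\pi_N$ project onto $\operatorname{span}\{e_1,\dots,e_N\}$, and let $\pi_N'$ be finite-rank projections increasing to the identity of $\mathcal H_2$. Set $G_N[X]\doteq\pi_N'\mathrm E(G[X]\mid\pi_NX)$. Its kernels are $(\pi_N^{\otimes p}\otimes\pi_N')c_p$, and $\|G-G_N\|\to0$.

**Lemma 2.1.** *We have*
$$\|G\|_{(s)}^2=\sup\{\Phi_G(A)/\tau(A)^s:\ 0\le A\le I,\ A\ne0\}.$$
*Moreover, $\|G\|\le\|G\|_{(s)}$, $\kappa(G)\le\operatorname{rank}(G)$, $\|G_N\|_{(s)}\le\|G\|_{(s)}$ and $\|G-G_N\|_{(s)}\le2\|G\|_{(s)}$.*

*Proof.* We may center $Y$. Let $Uh=W_h[X]$, let $\Pi$ project onto the closed linear span of $Y$, and put $A=U^*\Pi U$. Conditioning on $Y$ acts on the $p$th chaos as $\Pi^{\otimes p}$ [8, Chapter 4]. Hence the two conditional expectations in (2) have squared norms $\Phi_G(A)$ and $\tau(A)$. Every $0\le A\le I$ arises in this way: take $Y_h=W_{A^{1/2}h}[X]+W_{(I-A)^{1/2}h}[X']$, $h\in\mathcal H_1$, with $X'$ an independent copy of $X$. This proves the formula.

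The first two inequalities follow by taking $A=I$, and $A=tI$ with $t\downarrow0$. For the third, $\Phi_{G_N}(A)\le\Phi_G(\pi_NA\pi_N)$ and $\tau(\pi_NA\pi_N)\le\tau(A)$. The fourth then follows from the triangle inequality in (2). □

The factorization condition [6, Eq. (4)] provides bounded operators $D_p$ with $\sum_pp!\|D_p\|_{\rm op}^2<\infty$ and
$$\Phi_G(A)=\sum_{p\ge q}p!\operatorname{Tr}\big(D_p^*(Q^{1/2}AQ^{1/2})^{\otimes p}D_p\big)\le\tau(A)^q\sum_{p\ge q}p!\|D_p\|_{\rm op}^2 .$$
So the maps that satisfy it have $\kappa(G)=\operatorname{rank}(G)$.

**Lemma 2.2.** *Consider a sequence in $\mathcal C_s$, where $s\le\operatorname{rank}(G)$. If $\sup_n\mathrm E\|S_n[G-G_N]\|^2\to0$ as $N\to\infty$, then (1) holds.*

*Proof.* Arcones [1, Lemma 1 and Theorem 4] proves the following. If the covariances of a stationary Gaussian sequence in $\mathbb R^N$ have summable $q$th powers, then every real square-integrable function of Hermite rank at least $q$ has summable autocovariances and satisfies the CLT, with their sum as limiting variance. By the Cramér–Wold device, (1) therefore holds for each $G_N$, with some covariance $\mathcal T_N$.

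For centered $\mathcal H_2$-valued variables $\zeta,\zeta'$,
$$\|\operatorname{Cov}\zeta-\operatorname{Cov}\zeta'\|_{\mathcal S_1}\le\|\zeta-\zeta'\|_{L^2}(\|\zeta\|_{L^2}+\|\zeta'\|_{L^2}).$$
Hence $\operatorname{Cov}S_n[G_N]\to\operatorname{Cov}S_n[G]$ in trace norm, uniformly in $n$. It follows that $\mathcal T_N$ and $\operatorname{Cov}S_n[G]$ have a common trace-norm limit $\mathcal T$. Then $\mathcal N(0,\mathcal T_N)\to\mathcal N(0,\mathcal T)$ weakly, and the approximation theorem [2, Theorem 3.2] gives (1). □

## 3. Sequences for which the CLT fails

For $0<\theta<1$, let $M_\theta G\doteq\sum_p\theta^pJ_pG$ be the Mehler transform, so that $\Phi_{M_\theta G}(A)=\Phi_G(\theta^2A)$. If $G$ has degree at most $d$, then $\Phi_G(tA)\ge t^d\Phi_G(A)$ for $0\le t\le1$. In that case $\|M_\theta G\|_{(s)}$ is finite exactly when $\|G\|_{(s)}$ is.

Like [5, Example 3.1], the next construction places long memory in directions of small variance. Here the directions are adapted to an arbitrary given map.

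**Proposition 3.1.** *Suppose that $\|M_\theta G\|_{(s)}=\infty$ for some $\theta\in(0,1)$. Then there is a sequence in $\mathcal C_s$, with $\sup_{v\ne0}\|R(v)\|_{\rm op}<1$, along which $\|S_n[G]\|$ is not bounded in probability.*

*Proof.* By Lemma 2.1, there are nonzero $0\le A_i\le\theta I$ such that $t_i\doteq\tau(A_i)$ and $\phi_i\doteq\Phi_G(\theta A_i)$ satisfy $\phi_i/t_i^s\to\infty$. Compressing each $A_i$ by a sufficiently large $\pi_N$, we may assume that it has finite rank. Since $\phi_i\le\|G\|^2$, we have $t_i\to0$. The integers $N_i\doteq\lfloor(t_i^s\phi_i)^{-1/2}\rfloor$ then satisfy
$$N_i\to\infty,\qquad N_it_i^s\to0,\qquad N_i\phi_i\to\infty.$$

As $\|A_i^{1/2}Q^{1/2}\|_{\rm op}^2\le t_i$ and $Q^{1/2}$ has dense range, $A_i^{1/2}\to0$ strongly. Thus $\|A_i^{1/2}B^{1/2}\|_{\rm op}\to0$ for every finite-rank $B\ge0$. We also have the standard inequality
$$\|A+B\|_{\rm op}\le\max\{\|A\|_{\rm op},\|B\|_{\rm op}\}+\|A^{1/2}B^{1/2}\|_{\rm op},\qquad A,B\ge0,$$
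which follows from $\|DD^*\|_{\rm op}=\|D^*D\|_{\rm op}$ for the row $D=(A^{1/2},B^{1/2})$. After passing to a subsequence, we may therefore assume that $\|\sum_iA_i\|_{\rm op}<1$, that $N_it_i^s\le2^{-i}$, and that the $N_i$ are positive and increasing. These properties survive further extraction. Define

$$R(0)=I,\qquad R(v)=\sum_i(1-|v|/N_i)_+A_i,\quad v\ne0.\tag{4}$$

The triangular functions are positive definite and $\sum_iA_i\le I$, so (4) defines a sequence. For $v\ne0$ we have $\delta_v\le\sum_it_i\mathbf 1\{|v|<N_i\}$. Hence the sequence lies in $\mathcal C_s$, by subadditivity if $s\le1$ and by Minkowski's inequality if $s>1$.

We now extract a further subsequence inductively. Suppose that $A_1,\dots,A_i$ have been selected, and let $R^{(i)}$ be given by (4) with these terms only. The corresponding sequence is $N_i$-dependent, so $\mathrm E\|S_n[G-G_N]\|^2\le2N_i\|G-G_N\|^2$ along it. By Lemma 2.2, $S_n[G]$ converges to a centered Gaussian variable $Z_i$. Since $R^{(i)}(v)\ge\theta A_i$ for $|v|\le(1-\theta)N_i$,
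$$\sigma_i^2\doteq\mathrm E\|Z_i\|^2=\sum_v\Phi_G(R^{(i)}(v))\ge(1-\theta)N_i\phi_i .$$
We have $\mathrm E\|Z_i\|^4\le3\sigma_i^4$, so the Paley–Zygmund inequality gives $\mathbb P(\|Z_i\|^2>\sigma_i^2/2)\ge1/12$. Choose $n_i$ such that, under $R^{(i)}$,

$$\mathbb P\big(\|S_{n_i}[G]\|^2>\sigma_i^2/2\big)>1/13.\tag{5}$$

Adding the later terms of (4) changes the covariance of $(X_1,\dots,X_{n_i})$ by at most $n_i^2\sum_{j>i}t_j$ in trace norm, and does not change the marginals. Centered Gaussian laws depend weakly continuously on their covariances in trace norm. The same is then true of the law of $S_{n_i}[G]$, because the marginals are fixed and $G$ is an $L^2$-limit of continuous maps. Thus there is $\varepsilon_i>0$ such that (5) persists whenever $\sum_{j>i}t_j\le\varepsilon_i$.

Select the terms so that $t_j\le2^{-j}\min_{i<j}\varepsilon_i$. Then (5) holds for all $i$ along the full sequence, and $\sigma_i\to\infty$. □

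## 4. The critical exponent of a polynomial

Write $|B|=(B^*B)^{1/2}$. We use the mixed Schwarz inequality $|\langle Bx,y\rangle|^2\le\langle|B|x,x\rangle\langle|B^*|y,y\rangle$, a consequence of the polar decomposition.

**Lemma 4.1.** *Suppose that $\|G\|_{(\sigma)}\le1$. If $B_1,\dots,B_p$ are contractions with $\tau(|B_i|)\le t$ and $\tau(|B_i^*|)\le t$, then*
$$|\langle(B_1\otimes\cdots\otimes B_p)c_p,c_p\rangle|\le p^pt^\sigma .$$

*Proof.* Let $A=p^{-1}\sum_i|B_i|$. Then $0\le A\le I$, $\tau(A)\le t$ and $\bigotimes_i|B_i|\le p^pA^{\otimes p}$. Lemma 2.1 gives $\langle(\bigotimes_i|B_i|)c_p,c_p\rangle\le p^pt^\sigma$. The same holds for the adjoints, and the mixed Schwarz inequality concludes the proof. □

The obstacle to taking $B_i=R(v)$ is that $\tau(|R(v)|)$ can be much larger than $\delta_v$. This happens when $R(v)$ exchanges directions of very different variance. The next lemma separates such directions, for many lags at once, into logarithmically many classes.

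For $m\ge1$, let $P_m$ be the spectral projection of $Q$ for the interval $(2^{-m},2^{1-m}]$. We write $P_{\le m}=\sum_{l\le m}P_l$, and similarly $P_{<m}$, $P_{\ge m}$, $P_{>m}$.

**Lemma 4.2.** *Fix a sequence, a finite set $V=-V\subset\mathbb Z$ and an integer $L\ge1$. There are orthogonal projections $\Pi_0,\dots,\Pi_L$, with sum $I$ and commuting with every $P_m$, such that*
$$\tau(|FR(v)F|)\le2\delta_v+4|V|2^{-L},\qquad v\in V,$$
*for every projection of the form $F=\Pi_j\sum_{m\in M}P_m$ with $M\subseteq\mathbb N$.*

*Proof.* Let $d_m$ be the rank of $P_m$, so that $\sum_md_m2^{-m}\le1$. Let $K_m\le P_m$ project onto the span of the ranges of $P_mR(v)P_{\le m-L}$, $v\in V$. Its rank is at most $|V|\sum_{l\le m-L}d_l$. Set
$$\Pi_0=\sum_mK_m,\qquad\Pi_j=\sum_{m\equiv j\ (\mathrm{mod}\ L)}(P_m-K_m),\quad1\le j\le L.$$
For $j=0$ we have $|FR(v)F|\le\Pi_0$, and
$$\tau(\Pi_0)\le|V|\sum_ld_l\sum_{m\ge l+L}2^{1-m}\le4|V|2^{-L}.$$

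Now let $j\ge1$. If $l\le m-L$ and $v\in V$, then $(P_m-K_m)R(v)P_l=0$ by construction. Taking adjoints and using $V=-V$, we also get $P_lR(v)(P_m-K_m)=0$. Hence $FR(v)F$ is block diagonal with respect to $\{P_m\}$, and its blocks are compressions of $P_mR(v)P_m$. Therefore
$$\tau(|FR(v)F|)\le\sum_m2^{1-m}\|P_mR(v)P_m\|_{\mathcal S_1}\le2\sum_m\|P_m\Gamma(v)P_m\|_{\mathcal S_1}\le2\delta_v .$$
The last step uses that passing to the diagonal blocks does not increase the trace norm. □

Since $(FR(v)F)^*=FR(-v)F$, the same bound holds for the adjoints.

Define the isometries $U_kh=W_h[X_k]$ from $\mathcal H_1$ into $L^2(\Omega)$. For $b\in\mathcal H_1^{\otimes p}\otimes\mathcal H_2$, not necessarily symmetric, set $\nu_n(b)\doteq n^{-1/2}\|\sum_{k=1}^nU_k^{\otimes p}b\|$. This is a continuous seminorm, and

$$\mathrm E\|S_n[G]\|^2=\sum_p\nu_n(c_p)^2,\qquad\nu_n(b)^2\le\sum_{|v|<n}|\langle R(v)^{\otimes p}b,b\rangle|.\tag{6}$$

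The triangle inequality for $\nu_n$ lets us split $c_p$ into pieces without estimating the covariances between different pieces.

**Theorem 4.3.** *Let $G$ be a polynomial and let Assumption L hold.*

*(a) If $0<s<\kappa(G)$, then (1) holds for every sequence in $\mathcal C_s$.*

*(b) If $s>\kappa(G)$, then $\{S_n[G]\}$ is not tight for some sequence in $\mathcal C_s$.*

*Proof.* Part (b) follows from Proposition 3.1. For (a), fix a sequence in $\mathcal C_s$ and a number $\sigma\in(s,\kappa(G))$. Put $r=\lceil\sigma\rceil$ and $\beta=1-s/\sigma$, and let $d$ be the degree of $G$. We prove that every centered polynomial $G$ of degree at most $d$ with $\|G\|_{(\sigma)}\le1$ satisfies

$$\sup_n\mathrm E\|S_n[G]\|^2\le C\|G\|^\beta.\tag{7}$$

Here and below, $C$ depends only on $d,s,\sigma,Q$ and the sequence. Applying (7) to $(G-G_N)/(2\|G\|_{(\sigma)})$ then gives (a), by Lemmas 2.1 and 2.2. By Lemma 2.1, $c_p=0$ for $p<r$, so fix $r\le p\le d$.

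*Step 1: decomposition.* Expand $c_p$ as the orthogonal sum of the tensors $(P_{m_1}\otimes\cdots\otimes P_{m_p})c_p$. Group the terms according to the value $m$ of the $r$th smallest index. The $m$th group is a sum of at most $3^p$ tensors $(F_1'\otimes\cdots\otimes F_p')c_p$, where:

- each $F_i'$ is one of $P_{<m},P_m,P_{>m}$;
- at most $r-1$ of the factors are $P_{<m}$;
- at least $r$ of the factors are $P_{<m}$ or $P_m$.

Set $\eta_m=2^{-mr/(r-s)}$ and $V_m=\{v:\delta_v>\eta_m\}$. Since $|V_m|\le C\eta_m^{-s}$, there is an integer $L_m\le Cm$ with $4|V_m|2^{-L_m}\le\eta_m$. Apply Lemma 4.2 to $V_m$ and $L_m$, and insert $I=\sum_j\Pi_j$ in every factor. The $m$th group becomes a sum of at most $Cm^p$ pieces
$$b=(F_1\otimes\cdots\otimes F_p)c_p,\qquad F_i=F_i'\Pi_{j_i}.$$

*Step 2: the size of a piece.* Let $w_m=\tau(P_{\ge m})\in(0,1]$. Take $B_i=w_mF_i$ for the factors $P_{<m}$, and $B_i=F_i$ for the others. Then $\tau(B_i)\le w_m$ for all $i$, and Lemma 4.1 gives $w_m^{r-1}\|b\|^2\le p^pw_m^\sigma$. Hence

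$$\|b\|^2\le\min\{\|G\|^2,\ p^pw_m^{\sigma-r+1}\},\qquad\text{where }\sigma-r+1>0.\tag{8}$$

*Step 3: the covariances of a piece.* We claim that, for every $v\in\mathbb Z$,

$$|\langle R(v)^{\otimes p}b,b\rangle|\le C\|b\|^{2\beta}\delta_v^s.\tag{9}$$

Put $B_i=F_iR(v)F_i$. The inner product in (9) equals both $\langle(\bigotimes_iB_i)c_p,c_p\rangle$ and $\langle(\bigotimes_iB_i)b,b\rangle$.

If $v\in V_m$, Lemma 4.2 allows us to apply Lemma 4.1 with $t=3\delta_v$, which gives the bound $C\delta_v^\sigma$. We also have the trivial bound $\|b\|^2$. Their geometric mean with weights $s/\sigma$ and $\beta$ is (9).

If $v\notin V_m$, we use that at least $r$ of the $F_i$ lie below $P_{\le m}$. For these, $\|B_i\|_{\rm op}\le2^m\delta_v$. The left side of (9) is thus at most
$$(2^m\delta_v)^r\|b\|^2\le2^{mr}\eta_m^{r-s}\delta_v^s\|b\|^2=\delta_v^s\|b\|^2 ,$$
and (9) follows because $\|b\|\le1$.

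*Step 4: summation.* By (6) and (9), $\nu_n(b)\le C\|b\|^\beta$. Using the geometric mean of the two bounds in (8), we obtain
$$\nu_n(c_p)\le C\|G\|^{\beta/2}\sum_{m\ge1}m^p\,w_m^{\beta(\sigma-r+1)/4}.$$
Assumption L gives $w_m=O(m^{-a})$ for every $a$, so the series converges. Squaring and summing over $p\le d$ proves (7). □

The prediction rank also governs the growth of the variance under long memory. Assumption L is not used in the rest of this section or in the next.

**Theorem 4.4.** *Let $G$ be a polynomial of degree $d$. For every $s>0$ and every sequence,*

$$\mathrm E\|S_n[G]\|^2\le C_{d,s}\|G\|_{(s)}^2(\log2n)^{2d}\sum_{|v|<n}\delta_v^s.\tag{10}$$

*For $\alpha>0$, the maximum of*
$$\limsup_{n\to\infty}\frac{\log\mathrm E\|\sum_{k=1}^nG[X_k]\|^2}{\log n}$$
*over all sequences with $\delta_v=O(|v|^{-\alpha})$ equals $\max\{1,2-\alpha\kappa(G)\}$.*

*Proof.* For (10) we may assume $\|G\|_{(s)}=1$. Apply Lemma 4.2 with $V=\{|v|<n\}$ and with $L\le C_s\log2n$ chosen so that $4|V|2^{-L}\le n^{-1/s}$. This splits $c_p$ into $(L+1)^p$ pieces $b$. By Lemma 4.1, (6) and $\delta_0=1$,
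$$\nu_n(b)^2\le p^p\sum_{|v|<n}(2\delta_v+n^{-1/s})^s\le C_{d,s}\sum_{|v|<n}\delta_v^s .$$
The triangle inequality gives (10). Letting $s\uparrow\kappa(G)$ yields the upper bound on the exponent, which is trivial if $\kappa(G)=0$.

An independent sequence has exponent $1$. To reach $2-\alpha\kappa(G)$, put $s_i=\kappa(G)+1/i$. Since $\|G\|_{(s_i)}=\infty$ and $\Phi_G$ is bounded, there are $0\le A_i\le I$ with
$$0<t_i\doteq\tau(A_i)\le e^{-i^2},\qquad\Phi_G(A_i)\ge t_i^{s_i}.$$
Use (4) with $N_i=\lfloor t_i^{-1/\alpha}\rfloor$ and with $2^{-i}A_i$ in place of $A_i$. Then $\delta_v\le\sum_{i:N_i>|v|}2^{-i}N_i^{-\alpha}\le|v|^{-\alpha}$ for $v\ne0$. Keeping only the pairs with $|k-l|\le N_i/2$, we get
$$\mathrm E\Big\|\sum_{k=1}^{N_i}G[X_k]\Big\|^2=\sum_{k,l=1}^{N_i}\Phi_G(R(k-l))\ge\tfrac12N_i^2\,2^{-(i+1)d}\,t_i^{s_i}=N_i^{2-\alpha\kappa(G)-o(1)}.\qquad\square$$

## 5. Summable autocovariance operators

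For $s=1$, the covariances between different pieces can be summed as well, and no loss occurs.

**Lemma 5.1.** *Consider a sequence in $\mathcal C_1$, a set $V\subseteq\mathbb Z$ and $\rho\in(0,1]$ such that $\|R(v)\|_{\rm op}\le\rho$ on $V$. Suppose that $\widetilde G\doteq\sum_p(p\rho^{p-2})^{1/2}J_pG$ is square integrable and $\|\widetilde G\|_{(1)}<\infty$. Then, for every integer $K\ge0$,*

$$\sum_{v\in V}\|\Gamma_G(v)\|_{\mathcal S_1}\le(2K+1)\|\widetilde G\|^2+\|\widetilde G\|_{(1)}^2\sum_{|v|>K}\delta_v.\tag{11}$$

*Proof.* By Lemma 2.1 and Fatou's lemma, it suffices to treat $G_N$. Compression by $\pi_N$ increases neither $\delta_v$ nor $\|R(v)\|_{\rm op}$. We may therefore work in the range of $\pi_N$, where $Q$ is invertible.

Set $B_v=I$ for $|v|\le K$ and $B_v=Q^{-1/2}|\Gamma(v)|Q^{-1/2}$ otherwise. Let $T=\sum_vB_v\ge(2K+1)I$. The mixed Schwarz inequality gives
$$|\langle R(v)x,y\rangle|\le\|B_v^{1/2}x\|\,\|B_{-v}^{1/2}y\|,$$
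that is, $R(v)=B_{-v}^{1/2}D_vB_v^{1/2}$ for a contraction $D_v$.

Consequently, the spectral density $f(\omega)=\sum_vR(v)e^{-\mathrm iv\omega}$ satisfies $0\le f(\omega)\le T$. The operator $T^{-1/2}f(\omega)T^{-1/2}$ thus dominates its square, which means that $fT^{-1}f\le f$. Integrating over $\omega$ and using Parseval's identity, we find

$$\sum_{v\in\mathbb Z}R(v)^*T^{-1}R(v)\le R(0)=I.\tag{12}$$

Fix $p$, and let a subscript $(i)$ indicate that an operator acts on the $i$th tensor factor. Expand $c_p$ in an eigenbasis of $T$, with eigenvalues $t_j$. Write $c_p=b_1+\cdots+b_p$, where $b_i$ retains the coordinates $(j_1,\dots,j_p)$ for which $i$ is the first position attaining $\min_lt_{j_l}$. Put $a_i=\|T_{(i)}^{1/2}b_i\|$ and $A_t=\mathbf 1\{T>t\}$. Since $\min_lt_{j_l}=\int_0^\infty\prod_l\mathbf 1\{t_{j_l}>t\}\,dt$,

$$\sum_{i=1}^pa_i^2=\int_0^\infty\langle A_t^{\otimes p}c_p,c_p\rangle\,dt.\tag{13}$$

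Choose contractions $O_v$ on $\mathcal H_2$ with $\mathrm E\langle O_vG[X_0],G[X_v]\rangle=\|\Gamma_G(v)\|_{\mathcal S_1}$. For $v\in V$, set $r_{il}(v)=\langle(R(v)^{\otimes p}\otimes O_v)b_i,b_l\rangle$. Factoring $R(v)$ through $D_v$ in position $i$ gives
$$|r_{ii}(v)|\le\rho^{p-1}\,\|(B_v^{1/2})_{(i)}b_i\|\,\|(B_{-v}^{1/2})_{(i)}b_i\| .$$
For $i\ne l$, write $R(v)=(R(v)T^{-1/2})T^{1/2}$ in position $i$ and $R(v)=T^{1/2}(T^{-1/2}R(v))$ in position $l$. This gives
$$|r_{il}(v)|\le\rho^{p-2}\,\big\|(T^{-1/2}R(v))_{(l)}T_{(i)}^{1/2}b_i\big\|\,\big\|(T^{-1/2}R(-v))_{(i)}T_{(l)}^{1/2}b_l\big\| .$$

Sum over $v$ by Cauchy–Schwarz, using the definition of $T$ in the first case and (12) in the second. In both cases, $\sum_{v\in V}|r_{il}(v)|\le\rho^{p-2}a_ia_l$. As $(\sum_ia_i)^2\le p\sum_ia_i^2$, equations (3) and (13) yield
$$\sum_{v\in V}\|\Gamma_G(v)\|_{\mathcal S_1}\le\int_0^\infty\Phi_{\widetilde G}(A_t)\,dt\le(2K+1)\|\widetilde G\|^2+\|\widetilde G\|_{(1)}^2\int_{2K+1}^\infty\tau(A_t)\,dt .$$
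The last integral equals $\tau(T-(2K+1)I)\le\sum_{|v|>K}\delta_v$. □

**Theorem 5.2.** *(a) A polynomial $G$ of degree $d$ satisfies (1) for every sequence in $\mathcal C_1$ if and only if $\|G\|_{(1)}<\infty$. In that case,*

$$\sum_{v\in\mathbb Z}\|\Gamma_G(v)\|_{\mathcal S_1}\le d\,\|G\|_{(1)}^2\sum_{v\in\mathbb Z}\|\Gamma(v)\|_{\mathcal S_1}.\tag{14}$$

*(b) A square-integrable map $G$ satisfies (1) for every sequence in $\mathcal C_1$ with $\limsup_{v\to\infty}\|R(v)\|_{\rm op}<1$ if and only if $\|M_\theta G\|_{(1)}<\infty$ for all $\theta\in(0,1)$. In that case, $\sum_v\|\Gamma_G(v)\|_{\mathcal S_1}<\infty$ for each such sequence.*

*Proof.* Necessity in both parts follows from Proposition 3.1.

In (a), apply Lemma 5.1 with $V=\mathbb Z$ and $\rho=1$, so that $\Phi_{\widetilde G}\le d\,\Phi_G$. Taking $K=0$ gives (14), because $\|G\|\le\|G\|_{(1)}$ and $\delta_0=1$.

In (b), choose $v_0$ and $0<\rho<\theta^2<1$ such that $\|R(v)\|_{\rm op}\le\rho$ on $V=\{|v|>v_0\}$. Then $\Phi_{\widetilde G}\le C\Phi_{M_\theta G}$. Each lag outside $V$ contributes at most $\|G\|^2$, so (11) gives the asserted summability.

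In either case, the same estimates applied to $G-G_N$, together with Lemma 2.1, give
$$\sup_n\mathrm E\|S_n[G-G_N]\|^2\le C(K+1)\|G-G_N\|^2+C\sum_{|v|>K}\delta_v,$$
with $C$ independent of $N$ and $K$. Let $N\to\infty$ and then $K\to\infty$, and apply Lemma 2.2. □

Section 8 shows that the linear growth in $d$ in (14) is optimal, and that the restriction on $R(v)$ in (b) cannot be removed.

## 6. Sample covariance kernels

Let $\mathcal H_1=\mathcal H_2=L^2[0,1]$ and let $X$ be a Brownian motion, scaled so that $\operatorname{Tr}Q=1$. Then $\lambda_j\asymp j^{-2}$, and $X(1)=W_g[X]$ with $\langle g,e_j\rangle^2=2\lambda_j$. The row of the sample covariance kernel at the point $1$ corresponds to the quadratic polynomial
$$G[x]=x(1)\,x-\mathrm E[X(1)X].$$

**Lemma 6.1.** *We have $\operatorname{rank}(G)=2$ and $\kappa(G)=3/2$. Moreover, there are jointly Gaussian pairs $(X,X')$, with cross-covariance operators of trace norm $\delta\downarrow0$, such that $\mathrm E\langle G[X],G[X']\rangle\ge c\delta$ for a fixed $c>0$.*

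*Proof.* The map lies in the second chaos. For a pair with self-adjoint correlation $R$, Wick's formula gives

$$\mathrm E\langle G[X],G[X']\rangle=\langle Rg,g\rangle\operatorname{Tr}(QR)+\|Q^{1/2}Rg\|^2.\tag{15}$$

For $R=A\ge0$, the second term is at most the first, so $\Phi_G(A)\asymp\tau(A)\langle Ag,g\rangle$. For every $N$,
$$\|A^{1/2}g\|\le\tau(A)^{1/2}\|Q^{-1/2}\pi_Ng\|+\|g-\pi_Ng\|\le C\big((N\tau(A))^{1/2}+N^{-1/2}\big).$$
Taking $N=\lceil\tau(A)^{-1/2}\rceil$ gives $\Phi_G(A)\le C\tau(A)^{3/2}$.

Let $u$ be the unit vector in the direction of $g-\pi_Ng$. Then $\langle u,g\rangle^2\asymp N^{-1}$ and $\langle Qu,u\rangle\asymp N^{-2}$. The choice $A=u\otimes u$ shows that the exponent $3/2$ is sharp.

Finally, take $R=e_1\otimes u+u\otimes e_1$. Then $\delta=2(\lambda_1\langle Qu,u\rangle)^{1/2}\asymp N^{-1}$ and $\operatorname{Tr}(QR)=0$. The right side of (15) is at least $\lambda_1\langle u,g\rangle^2\asymp N^{-1}$. □

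For Brownian curves with $\delta_v=O(|v|^{-\alpha})$, this row therefore always satisfies the CLT when $\alpha>2/3$, and can fail to when $\alpha<2/3$. The Hermite rank would suggest the threshold $1/2$, while a bound for one lag at a time would require $\alpha>1$.

## 7. Lévy areas

The Lévy area is the antisymmetric part of the second level of the path signature. Averages of signatures of dependent Gaussian paths are studied in [7, 9]. For $1/4<H<1$, consider the planar loop
$$X(t)=c\sum_{j\in\mathbb Z\setminus\{0\}}|j|^{-H-1/2}\zeta_je^{2\pi\mathrm ijt},$$
where the $\zeta_j$ are independent standard complex Gaussian variables. We view $X$ in the real Hilbert space of mean-zero functions in $L^2([0,1]:\mathbb C)$. The value $H=1/2$ gives a recentered Brownian loop. The signed area is
$$G[X]=\pi c^2\sum_{j\ge1}j^{-2H}\big(|\zeta_j|^2-|\zeta_{-j}|^2\big).$$

**Lemma 7.1.** *We have $\operatorname{rank}(G)=2$ and*
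$$\kappa(G)=\begin{cases}2-\dfrac1{2H},&1/4<H\le1/2,\\[2mm]\dfrac{4H}{1+2H},&1/2\le H<1.\end{cases}$$
*In both cases, $\|G\|_{(\kappa(G))}<\infty$.*

*Proof.* In the real coordinates $\xi_j=W_{e_j}[X]$, we have $G=\sum_ja_j(\xi_j^2-1)$, with $|a_j|\asymp j^{-2H}$ and $\lambda_j\asymp j^{-1-2H}$. Writing $A_{jk}=\langle Ae_j,e_k\rangle$, we get $\Phi_G(A)=2\sum_{j,k}a_ja_kA_{jk}^2$. We use $\sum_kA_{jk}^2\le A_{jj}$ and $A_{jk}^2\le A_{jj}A_{kk}$.

Let $H\ge1/2$ and $b=2H/(1+2H)\in[1/2,1)$, so that $|a_j|\asymp\lambda_j^b$. The two inequalities give
$$\sum_{j,k}(\lambda_j\lambda_k)^{1/2}A_{jk}^2\le\tau(A),\qquad\sum_{j,k}\lambda_j\lambda_kA_{jk}^2\le\tau(A)^2 .$$
By Hölder's inequality, $\Phi_G(A)\le C\tau(A)^{2b}$. The projections $A=e_j\otimes e_j$ show that the exponent is sharp.

Let $H<1/2$. For every $N$,
$$\Phi_G(A)\le2\sum_ja_j^2A_{jj}\le C\big(N^{1-2H}\tau(A)+N^{1-4H}\big).$$
Taking $N=\lceil\tau(A)^{-1/(2H)}\rceil$ gives $\Phi_G(A)\le C\tau(A)^{2-1/(2H)}$. The projections $A=I-\pi_N$ show that the exponent is sharp. □

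By Theorems 4.3 and 5.2, the areas of Brownian loops satisfy (1) throughout $\mathcal C_s$ if and only if $s\le1$.

## 8. Regression scores

Let $f_0$ be one of the eigenvectors of $Q$, with eigenvalue $\mu_0$, and put $\xi_0=W_{f_0}[X]$. Let $\psi$ be any square-integrable $\mathcal H_2$-valued function of the remaining coordinates, and set $G=\xi_0\psi$. This is the least-squares score in a regression with error $\xi_0$ and feature map $\psi$. The error is independent of the covariate observed at the same time, but may be correlated with those at other times.

**Lemma 8.1.** *(a) For every such $\psi$ and every $\theta\in(0,1)$, $\|M_\theta G\|_{(1)}<\infty$. Thus Theorem 5.2(b) applies without any regularity of the feature map.*

*(b) There is a sequence with $\delta_v=O(e^{-|v|})$ that has the following two properties. For each $d\ge2$, some real polynomial $G=\xi_0\psi$ of degree $d$ satisfies $\|G\|_{(1)}^2\le3/\mu_0$ and $\sum_v\Gamma_G(v)=d$. For some $\ell^2$-valued $\psi$, we have $\|G\|_{(1)}<\infty$ but $\{S_n[G]\}$ is not tight.*

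*Proof.* First let $\psi$ be a polynomial in finitely many coordinates. Let $\partial_u$ denote the derivative in direction $u$ in white-noise coordinates. For a pair with correlation $A$ and $u=Af_0$, two Gaussian integrations by parts give
$$\Phi_G(A)=\langle Af_0,f_0\rangle\,\mathrm E\langle\psi[X],\psi[X']\rangle+\mathrm E\langle\partial_u\psi[X],\partial_u\psi[X']\rangle .$$
Since $\|Af_0\|^2\le\langle Af_0,f_0\rangle\le\tau(A)/\mu_0$,

$$\|\xi_0\psi\|_{(1)}^2\le\mu_0^{-1}\Big(\|\psi\|^2+\sup_{\|u\|\le1}\|\partial_u\psi\|^2\Big).\tag{16}$$

The supremum is at most $\sum_pp\|J_p\psi\|^2$, and $M_\theta G=\theta\xi_0M_\theta\psi$. Therefore
$$\|M_\theta G\|_{(1)}^2\le\mu_0^{-1}\|\psi\|^2\sup_{p\ge0}(p+1)\theta^{2p}.$$
This extends to every $\psi$ by approximation in $L^2$, which proves (a).

For (b), choose distinct eigenvectors $f_j$, $j\in\mathbb Z$, with eigenvalues $\mu_j\le e^{-4|j|}$, and now write $\xi_j=W_{f_j}[X]$. Define a sequence by $W_{f_j}[X_k]=Z_{k+j}$, where the $Z_k$ are independent standard Gaussian variables. Let all other coordinates be independent over time and independent of $\{Z_k\}$. Then $\delta_v=\sum_j(\mu_j\mu_{j+v})^{1/2}=O(e^{-|v|})$ for $v\ne0$. Set
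$$\psi_d=d^{-1/2}\sum_{D}\ \prod_{j\in D\setminus\{0\}}\xi_j,$$
where $D$ runs over the $d$ intervals of $d$ consecutive integers that contain $0$.

We have $\|\psi_d\|=1$. A set of $d-1$ integers lies in at most two intervals of length $d$, so each monomial occurs at most twice in the expansion of $\partial_u\psi_d$. Hence $\|\partial_u\psi_d\|^2\le2\|u\|^2$, and (16) gives $\|\xi_0\psi_d\|_{(1)}^2\le3/\mu_0$.

On the other hand, $(\xi_0\psi_d)[X_k]=d^{-1/2}\sum_{D\ni k}\prod_{j\in D}Z_j$, where $D$ now runs over the intervals of length $d$ containing $k$. The covariance at lag $v$ is $(1-|v|/d)_+$, and these covariances sum to $d$.

Finally, let $\psi=(2^{-i}\psi_{8^i})_{i\ge1}$. Then $\|G\|_{(1)}^2\le1/\mu_0$. By Theorem 5.2(a), the $i$th coordinate of $S_n[G]$ converges to $\mathcal N(0,2^i)$. These variances are unbounded, so $\{S_n[G]\}$ is not tight. □
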